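\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\err}{err}

\title{Parameter estimation in network epidemics\\from early, incomplete and delayed reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider one outbreak on a known graph of bounded degree, in which each infection is reported late or never, independently of transmission.
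We prove that the early reports consistently determine the probability and timing of transmission along an edge, the reporting probability, and the distribution of the reporting delay up to translation.
We assume bounded infectivity and finite first moments, but no parametric form.
When reports are missing but not delayed, an explicit estimator attains the parametric rate on any fixed range of infection ages.
\end{abstract}

\section{Introduction}

In the first weeks of an outbreak, health officials have little more than a list of reported cases.
They would like to know how contagious the disease is, how quickly it passes between people, and how much of the outbreak the list is missing.
These questions are entangled, because nobody sees an infection happen, and a person is often reported before the one who infected them.
The following model adds a reporting process to a network version of the infection-age model of Kermack and McKendrick~\cite{KM}.

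\begin{definition}[Reported epidemic]
Fix a finite simple graph $G$, a seed $o\in V(G)$, a random measurable function $\xi\colon[0,\infty)\to[0,\infty)$, and a random variable $D\in[0,\infty]$.
Give each vertex $v$ an \textbf{infectivity profile} $\xi_v$ distributed like $\xi$ and a \textbf{delay} $D_v$ distributed like $D$, all independent.
Given these, draw independent \textbf{contact times} $X_{vu}$, one for each ordered pair of neighbors, so that $X_{vu}>a$ with probability $\exp(-\int_0^a\xi_v)$.
The \textbf{infection time} $T_u$ is the least sum of contact times along a path from $o$ to $u$, and the \textbf{report time} is $Y_u:=T_u+D_u$.
An infinite time means ``never.''
The parameter of interest is $\theta=(\phi,p,F)$, where
\[
\phi(a):=\PP\{X_{vu}>a\},
\qquad
p:=\PP\{D<\infty\},
\qquad
F:=\text{the law of $D$ given $D<\infty$}.
\]
\end{definition}

The SIR model with infection rate $\lambda$ and recovery rate $\mu$ has $\xi(a)=\lambda 1_{\{a<R\}}$ with $R\sim\mathsf{Exp}(\mu)$.
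Other profiles give latent periods, general infectious periods, and superspreaders.
The number $1-\phi(\infty)$ is the probability of transmission along an edge, and the shape of $\phi$ gives its timing.
On a $d$-regular tree, for instance, the reproduction number is $(d-1)(1-\phi(\infty))$, and $\phi$ determines the entire expected epidemic curve.

\begin{problem}
\label{prob.main}
Given $G$ and the reports $\{(v,Y_v):Y_v\leq t_1\}$ from the early part of a single outbreak, estimate $\phi$, $p$ and $F$.
\end{problem}

Adding a constant to every delay has the same effect as starting the outbreak later.
Since the starting date is not observed, we only ask for $F$ up to translation.
Under homogeneous mixing, even a three-parameter version of the problem has no solution:

\begin{example}
\label{ex.complete}
Take $G=K_n$ with a uniformly random seed, the SIR profile with $\lambda=\beta/n$, and $D\in\{0,\infty\}$.
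Let $\PP_1$ and $\PP_2$ correspond to $(\beta,\mu,p)=(3,2,\frac16)$ and $(2,1,\frac12)$, whose reproduction numbers $\beta/\mu$ are $\frac32$ and $2$.
We claim that if $e^{t_1}=o(\sqrt n)$, then every event $\mathcal{A}$ determined by the reports up to time $t_1$ satisfies
\begin{equation}
\label{eq.complete}
\PP_2(\mathcal{A})\geq\tfrac{3}{10}\,\PP_1(\mathcal{A})-o(1).
\end{equation}

Run a linear birth--death process with rates $\beta$ and $\mu$, and label its individuals by independent uniform vertices.
This coincides with the epidemic until a label repeats, as in~\cite{BD}.
Since $\beta-\mu=1$, a repeat occurs by time $t_1$ with probability $O(e^{2t_1}/n)$.
It therefore suffices to compare the report times in the two birth--death processes.
Fix a continuous $\zeta\colon[0,t_1]\to[0,1]$, and let $g(t)$ be the expected product of $1-\zeta(s)$ over the report times $s\in(t,t_1]$ of the descendants of one individual who is alive at time $t$.
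The backward equation is
\[
-g'=\mu(1-g)+\beta g\big((1-p\zeta)g-1\big),\qquad g(t_1)=1,
\]
and the substitution $y=\mu(1/g-1)$ turns it into
\[
y'=y^2-(\beta-\mu)y-p\beta\mu\,\zeta,\qquad y(t_1)=0.
\]
Both of our triples have $\beta-\mu=p\beta\mu=1$, and so they share the same $y$.
Hence $g_1=1/(1+y/2)$ and $g_2=1/(1+y)=\sum_{j\geq1}2^{-j}g_1^j$.
Apart from the seed, the reports of the second process are thus distributed like the union of a geometric number of independent copies of the reports of the first.
That number equals $1$ with probability $\frac12$.
Whether the seed is reported costs a further factor of at worst $\frac12/\frac56=\frac35$, which proves \eqref{eq.complete}.
(Similar invariances are known for sampled birth--death trees~\cite{Stadler}.)

Under $\PP_1$, the outbreak takes off with probability about $\frac13$.
By \eqref{eq.complete}, any rule that reliably attributes those outbreaks to $\PP_1$ will, under $\PP_2$, see a large outbreak and misattribute it with probability at least $\frac1{10}-o(1)$.
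\hfill$\bigtriangleup$
\end{example}

See~\cite{Melikechi} for related limits on inference from early epidemic curves.
Clum and Mixon~\cite{CM} discovered that a sparse graph can reveal what the complete graph hides.
Given exact infection times on a regular, locally tree-like graph with $\lambda\geq6\mu$, they estimate $\lambda$ and $\mu$ within a factor of $8$ by watching infections cross bridges.
They ask about other graphs, other waiting-time distributions, and unreported infections.
Other methods relax some of these assumptions at the price of richer data.
Kenah~\cite{Kenah} estimates contact times nonparametrically from the event times of all cases.
Hoffmann and Caramanis~\cite{HC} allow noisy infection times, given many independent outbreaks, a known noise distribution, and no missing cases.
Kreiss and Van Keilegom~\cite{KV} estimate incubation and generation times from known transmission pairs, and Okolie et al.~\cite{Okolie} fit a Markov model with unobserved cases to known transmission trees.

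In this paper, we solve Problem~\ref{prob.main} on every graph of bounded degree, assuming that infectivity is bounded and that the profile and the finite delays have finite first moments.
We show that $k$ reports and a follow-up period of fixed length determine $\phi$, $p$ and $F$ (up to translation) to any prescribed accuracy, except with probability exponentially small in $k$.
The graph may be full of short cycles, and we are not told the seed, any infection time, or any infector.
The dependence of the constants on the accuracy comes from compactness and is not explicit.
When reports are missing but not delayed, we give an explicit estimator with error $O(k^{-1/2})$ for $p$ and for $\phi$ on any bounded interval.

Section~2 explains why the parameters are identifiable and states both results.
Sections~3 and~4 contain the proofs, and Section~5 lists some open problems.

\section{Parameter estimation from index cases}

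It helps to first imagine that $G$ is a path with the seed at one end.
The predecessor of a reported case was certainly infected, so the frequency with which it is reported reveals $p$.
Next, for consecutive reported vertices $v,w,u$, the differences
\[
Y_w-Y_v=(X_{vw}-D_v)+D_w,
\qquad
Y_u-Y_w=(X_{wu}+D_u)-D_w
\]
are dependent only through $D_w$.
By an argument of Kotlarski~\cite{Kotlarski}, their joint law determines $F$ up to translation.
With $p$ and $F$ in hand, one can deconvolve to find $\phi$.

There are three obstacles to doing this in general.
First, $G$ need not have any bridges.
We will see that the outbreak makes its own, since it leaves many short dead ends in every graph of bounded degree.
Second, dead ends are biased toward weakly infectious cases, so they do not give $\phi$ directly.
For this we use an exact identity that holds in the presence of cycles; it is a local, time-dependent relative of Ball's Wald identity for epidemics~\cite{Ball}.
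Third, the early reports of a growing outbreak are biased toward short delays~\cite{BST}.
We therefore use each early report only as a reference point for the reports around it.

Fix $\Delta,M\geq2$, and assume $G$ has maximum degree at most $\Delta$.
We say the model is \textbf{$M$-tame} if $\xi\leq M$ almost surely and
\[
\EE\int_0^\infty(1+a)\xi(a)\,da\leq M,
\qquad
\int a\,dF(a)\leq M,
\qquad
\min\big(p,1-\phi(\infty)\big)\geq\frac1M.
\]
Let $\Theta$ be the set of triples $(\phi,p,F)$ such that $p\in[1/M,1]$, the law $F$ lives on $[0,\infty)$ and has mean at most $M$, and $\phi\colon\RR\to[e^{-M},1]$ is a nonincreasing $M$-Lipschitz function that equals $1$ on $(-\infty,0]$ and satisfies $\phi(L)-\phi(\infty)\leq M/L$ for all $L>0$.
We extend $\phi$ to $\pm\infty$ by continuity.
Every $M$-tame model has $\theta\in\Theta$, and $\Theta$ is compact under uniform convergence of $\phi$ and weak convergence of $F$.
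Our loss is the continuous function
\[
\err(\theta,\theta'):=\|\phi-\phi'\|_\infty+|p-p'|+\inf_{b\in\RR}d(F_b,F'),
\]
where $F_b$ is the translate of $F$ by $b$ and $d$ is the L\'evy metric.

Select a time $t_0\geq0$ and a follow-up period $\tau$, and put $t_1:=t_0+\tau$.
The \textbf{index cases} are
\[
A:=\{v:Y_v\leq t_0\}.
\]
Let $B(v,r)$ be the subgraph induced by the vertices within distance $r$ of $v$.
We identify each $B(v,3)$, once and for all, with one of finitely many rooted graphs $H$, called its shape.
A \textbf{pattern} consists of a shape together with a value $t_x\in[-\infty,\infty]$ for each non-root vertex $x$.
The patterns form a compact metrizable space $\cP$.
Each $v\in A$ has a \textbf{true pattern} and a \textbf{noisy pattern}, given by
\[
t_x=T_x-Y_v
\qquad\text{and}\qquad
y_x=Y_x-Y_v=t_x+D_x,
\]
respectively.
Its \textbf{observed pattern} is the noisy pattern with $y_x$ replaced by $\infty$ whenever $Y_x>t_1$.
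This only alters coordinates that exceed $\tau$.
For bounded measurable $f$ on $\cP$, put
\[
Q_\theta f(t):=\EE f\big((t_x+D_x)_x\big),
\]
with independent delays and the convention $-\infty+\infty=\infty$.
If $f$ is continuous, then $Q_\theta f(t)$ is jointly continuous in $(\theta,t)$, as one sees by conditioning on which delays are finite.
For a probability measure $\nu$ on $\cP$, we write $\nu Q_\theta$ for the measure $f\mapsto\int Q_\theta f\,d\nu$.

A \textbf{lead} $\ell$ consists of a shape $H$ and an induced path $v,w,u$ in $H$ that starts at the root $v$.
Its \textbf{bystanders} are $S_\ell:=(N(w)\cup N(u))\setminus\{v,w,u\}$.
Notice that $N(u)\subseteq S_\ell\cup\{w\}$.
Among the patterns of shape $H$, define
\begin{align*}
\cC_\ell&:=\{t_w\in\RR,\text{ and }t_w<t_x\text{ for all }x\in S_\ell\cup\{u\}\},\\
\cD_\ell&:=\{t_w,t_u\in\RR,\text{ and }t_x=\infty\text{ for all }x\in S_\ell\}.
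\end{align*}
On $\cC_\ell$, only the root can have infected $w$, while on $\cD_\ell$, the path is a dead end.
For $a\geq0$, we also define the following function on $\cC_\ell$:
\[
\Psi_{\ell,a}(t):=1_{\{t_u>t_w+a\}}\prod_{x\in N(u)}\frac{1}{\phi(t_w+a-t_x)}.
\]
Every function attached to a lead is taken to vanish on the other shapes.

\begin{definition}
A probability measure $\nu$ on $\cP$ is \textbf{compatible} with $\phi$ if
\begin{itemize}
\item[(i)] $\nu$-almost surely, some neighbor $x$ of the root has $t_x<\infty$;
\item[(ii)] $\nu(\cC_\ell\cap\cD_\ell)>0$ for some lead $\ell$;
\item[(iii)] whenever $\nu(\cD_\ell)>0$, the variables $t_w$ and $t_u-t_w$ are independent under $\nu(\,\cdot\,|\cD_\ell)$;
\item[(iv)] $\int_{\cC_\ell}(\Psi_{\ell,a}-1)\,d\nu=0$ for every lead $\ell$ and almost every $a>0$.
\end{itemize}
\end{definition}

Section~3 shows that the true patterns of a large outbreak nearly have these properties.
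Their distribution otherwise depends on the graph in an intractable way, but this does not matter:

\begin{lemma}
\label{lem.ident}
Take $\theta,\theta'\in\Theta$, and suppose $\nu$ and $\nu'$ are compatible with $\phi$ and $\phi'$, respectively.
If $\nu Q_\theta=\nu'Q_{\theta'}$, then $\err(\theta,\theta')=0$.
\end{lemma}

\begin{proof}
We use the following fact twice: a finite signed measure on a half-line whose Fourier transform vanishes on an interval is zero.
Indeed, the transform extends analytically to a half-plane and continuously to its boundary, and so Schwarz reflection applies.

\emph{The reporting probability.}
Under $\nu Q_\theta$, let $m$ and $J$ count the neighbors $x$ of the root with $t_x<\infty$ and $y_x<\infty$, respectively.
Then $\EE z^J=\int(1-p+pz)^m\,d\nu$.
Since $m\geq1$ by (i), the largest real root of this polynomial is $1-1/p$.
Hence $p=p'$.

\emph{The delay.}
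Take $\ell$ from (ii) for $\nu$, and for $r,s\in\RR$, put
\[
f(y):=1_{\{y_w,y_u\in\RR\}}\,e^{iry_w+is(y_u-y_w)}\prod_{x\in S_\ell}\Big(1-\frac{1_{\{y_x<\infty\}}}{p}\Big).
\]
Given $t$, the factor indexed by $x$ has mean $1_{\{t_x=\infty\}}$.
(Such weights are classical in graph sampling~\cite{Frank}.)
Writing $\widehat F$ for the characteristic function of $F$, property (iii) then gives
\[
\int Q_\theta f\,d\nu=p^2\,\nu(\cD_\ell)\,\widehat F(r-s)\,\widehat F(s)\,\alpha_1(r)\,\alpha_2(s)
\]
for some characteristic functions $\alpha_1,\alpha_2$.
Taking $r=s=0$ shows that $\nu'(\cD_\ell)=\nu(\cD_\ell)>0$, so the same factorization holds for $(\nu',\theta')$.
Near the origin, no factor vanishes, and so $\rho:=\widehat{F'}/\widehat F$ satisfies $\rho(r-s)=\rho_1(r)\rho_2(s)$ for functions with $\rho_1(0)=\rho_2(0)=1$.
Setting $s=0$ and then $r=0$ yields $\rho(r-s)=\rho(r)\rho(-s)$.
Since $\rho$ is continuous and $\rho(-s)=\overline{\rho(s)}$, there is a real $b$ with $\rho(s)=e^{ibs}$ near the origin.
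The fact above now gives $F'=F_b$.

\emph{The true patterns.}
Add $b$ to every coordinate of $\nu'$.
The result $\nu''$ is still compatible with $\phi'$, and $\nu''Q_\theta=\nu Q_\theta$.
To conclude that $\nu''=\nu$, we show that $Q_\theta$ has dense range in $C(\cP)$.
As $Q_\theta$ acts on product functions one coordinate at a time, Stone--Weierstrass reduces this to a single coordinate.
Suppose a finite signed measure $\sigma$ on $[-\infty,\infty]$ satisfies $\sigma Q_\theta=0$.
Then $\sigma\{-\infty\}=0$ and $\sigma|_\RR*F=0$.
Since $\widehat F$ is nonzero on a dense set, $\sigma|_\RR=0$.
The total mass of $\sigma$ is zero, and so $\sigma=0$.
Density follows from Hahn--Banach.

\emph{The contact time.}
Let $\bar\nu:=\nu(\,\cdot\,|\cC_\ell)$ and $s_x:=t_x-t_w$.
The factor of $\Psi_{\ell,a}$ indexed by $w$ is $1/\phi(a)$, so (iv) says that
\[
\phi(a)=\int 1_{\{s_u>a\}}\prod_{x\in N(u)\setminus\{w\}}\frac{1}{\phi(a-s_x)}\,d\bar\nu
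\]
for almost every $a>0$.
The same equation holds for $\phi'$, with the same $\bar\nu$.
Both functions take values in $[e^{-M},1]$, and so $h:=|\phi-\phi'|$ satisfies $h(a)\leq C\sum_x\int h(a-s_x)\,d\bar\nu$.
Since $h$ vanishes on $[-\infty,0]$, it follows that
\[
\int_0^\infty e^{-\gamma a}h(a)\,da
\leq\Big(C\sum_{x\in N(u)\setminus\{w\}}\int e^{-\gamma s_x}\,d\bar\nu\Big)\int_0^\infty e^{-\gamma a}h(a)\,da.
\]
Each of these $s_x$ is positive on $\cC_\ell$, so the first factor is less than $1$ for large $\gamma$.
Thus $h=0$.
\end{proof}

To use Lemma~\ref{lem.ident} with finite data, we express compatibility through countably many inequalities, which we call \textbf{tests}.
Put $L_0:=4M^2e^{2\Delta M^2}$, and let $c_0,C_0>0$ be constants that depend only on $\Delta$ and $M$ and are chosen in Section~3.
Let $\cG$ be the set of continuous, compactly supported, piecewise linear functions $\RR\to[0,1]$ whose graphs have rational corners.
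Put $\chi(s):=\min(\max(s,0),1)$ and
\begin{align*}
\cD_\ell^0&:=\cD_\ell\cap\{|t_w|\leq L_0,\ 0\leq t_u-t_w\leq L_0\},\\
I_{\ell,L}(g,h)&:=\int g(t_w)\,h(t_u-t_w)\prod_{x\in S_\ell}\chi(t_x-3L)\,d\nu.
\end{align*}
The tests on a pair $(\nu,\phi)$ are as follows, where $\ell$ ranges over leads, $L$ over positive integers, and $b$ over positive rationals:
\begin{itemize}
\item[(T1)] $\nu\{t_x>0\text{ for every neighbor $x$ of the root}\}\leq0$;
\item[(T2)] $c_0\leq\sum_\ell\nu(\cD_\ell^0)$;
\item[(T3)] $\nu\{\text{two finite coordinates differ by less than }1/L\}\leq C_0/L$;
\item[(T4)] $|I_{\ell,L}(g_1,h_1)I_{\ell,L}(g_2,h_2)-I_{\ell,L}(g_1,h_2)I_{\ell,L}(g_2,h_1)|\leq C_0/L$, for all $g_1,g_2,h_1,h_2\in\cG$ that are supported in $[-L,L]$;
\item[(T5)] $\big|\int_{\cC_\ell}g(t_w)\int_0^b(\Psi_{\ell,a}-1)\,da\,d\nu\big|\leq0$, for all $g\in\cG$.
\end{itemize}
Enumerate the tests, and call $(\nu,\theta)$ \textbf{$n$-admissible} if $\theta\in\Theta$ and, in each of the first $n$ tests, the left side exceeds the right side by at most $1/n$.
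Also fix a dense sequence $f_1,f_2,\ldots$ in the unit ball of the real space $C(\cP)$.

\begin{lemma}
\label{lem.stable}
For every $\epsilon>0$, there exists $n$ such that any two $n$-admissible pairs with
\[
\Big|\int Q_\theta f_i\,d\nu-\int Q_{\theta'}f_i\,d\nu'\Big|\leq\frac4n
\qquad\text{for all }i\leq n
\]
satisfy $\err(\theta,\theta')\leq\epsilon$.
\end{lemma}

\begin{proof}
Otherwise, take a counterexample for each $n$.
By compactness, a subsequence converges to pairs $(\nu,\theta)$ and $(\nu',\theta')$ with $\nu Q_\theta=\nu'Q_{\theta'}$ and $\err(\theta,\theta')\geq\epsilon$.
This contradicts Lemma~\ref{lem.ident} once we check that any such limit $\nu$ is compatible with $\phi$.

The sets in (T1) and (T3) are open and those in (T2) are closed, so these tests hold for $\nu$ by the portmanteau theorem.
Then (T1) gives (i), and (T3) shows that $\nu$ gives no mass to ties between finite coordinates.
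Together with (T2), this gives (ii).
The integrands in (T4) are continuous, so (T4) holds for $\nu$.
Letting $L\to\infty$ and then $g_2,h_2\uparrow1$ gives (iii).
Finally, after integration in $a$, the integrand in (T5) is bounded, is continuous away from finite ties, and changes uniformly little when $\phi$ does.
Hence (T5) holds for $(\nu,\phi)$.
Letting $g\uparrow1$ and differentiating in $b$ gives (iv).
\end{proof}

This suggests the method of moments in Algorithm~\ref{alg.blind}.
Its last step has only finitely many possible inputs, so it is a lookup in a table that depends on $\Delta$, $M$ and $n$, but not on $G$.

\begin{algorithm}[t]
\SetAlgoLined
\KwData{Graph $G$, level $n$, times $t_0<t_1$, reports up to time $t_1$}
\KwResult{Estimate $\hat\theta=(\hat\phi,\hat p,\hat F)$}
For each $i\leq n$, average $f_i$ over the observed patterns of the index cases, and let $z_i$ be the nearest multiple of $1/n$.\\
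By a rule fixed in advance, select an $n$-admissible pair $(\hat\nu,\hat\theta)$ such that $|\int Q_{\hat\theta}f_i\,d\hat\nu-z_i|\leq2/n$ for all $i\leq n$, and output $\hat\theta$. If there is no such pair, output a fixed element of $\Theta$.
\caption{Estimation from incomplete and delayed reports\label{alg.blind}}
\end{algorithm}

\begin{theorem}[Main Result]
\label{thm.main}
For every $\Delta,M\geq2$ and $\epsilon>0$, there exist $n$, $\tau$ and $c>0$ with the following property.
For every graph of maximum degree at most $\Delta$, every seed, every $M$-tame model, and every $t_0\geq0$ and $k\geq1$, the output of Algorithm~\ref{alg.blind} with $t_1=t_0+\tau$ satisfies
\[
\PP\big\{|A|\geq k\text{ and }\err(\hat\theta,\theta)>\epsilon\big\}\leq c^{-1}e^{-ck}.
\]
\end{theorem}

The estimate is available early: the follow-up period multiplies the expected number of infections by at most $e^{\Delta M\tau}$, and none of the constants depends on the size of $G$.
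Letting $M$ and $1/\epsilon$ grow slowly enough with $k$ (and $\tau$ with them) gives a single estimator that is consistent for all tame models.
By Example~\ref{ex.complete}, the constants cannot be made uniform over all degrees under the usual scaling $\lambda=\beta/n$.

When $D\in\{0,\infty\}$, the first and last steps in the proof of Lemma~\ref{lem.ident} can be carried out directly on the data.
Take $a\geq0$, $\pi\in[\frac1{2M},1]$, and a function $\psi$ with values in $[e^{-M},1]$ that equals $1$ on $[-\infty,0]$.
Put
\[
Z(a,\pi,\psi):=\sum_{v\in A}\sum_\ell 1_{\{0<y_w\leq L_0\}}\prod_{x\in S_\ell\cup\{u\}}\Big(1+\frac{\kappa_x(y_x-y_w)-1}{\pi}\Big),
\]
where $y$ is the observed pattern of $v$, the inner sum is over the leads of its shape, and
\[
\kappa_x(s):=
\begin{cases}
1_{\{s>a\}}&\text{if }x=u,\\
1_{\{s>0\}}/\psi(a-s)&\text{if }x\in S_\ell\cap N(u),\\
1_{\{s>0\}}&\text{if }x\in S_\ell\setminus N(u).
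\end{cases}
\]
At $a=0$, this does not depend on $\psi$, and we write $Z_0(\pi)$.
In general, $Z(a,\pi,\psi)$ involves $\psi$ only at $a-s$, where $s$ ranges over a fixed finite set of positive lags.
The recursion in Algorithm~\ref{alg.explicit} therefore has a unique solution, which is a step function.

\begin{algorithm}[t]
\SetAlgoLined
\KwData{Graph $G$, time $t_0$, age $b>0$, reports up to time $t_1=t_0+L_0+b$}
\KwResult{Estimates of $p$ and of $\phi$ on $[0,b]$}
For each $v\in A$, let $J_v$ be the number of neighbors of $v$ reported before $v$.\\
Let $\hat p$ be the largest $\pi\in[\frac1{2M},1]$ with $\sum_{v\in A}(1-1/\pi)^{J_v}\leq0$, or $1$ if there is none.\\
Put $\hat\phi:=1$ on $[-\infty,0]$. If $Z_0(\hat p)\leq0$, put $\hat\phi:=1$ everywhere.\\
Otherwise, for $a\in(0,b]$, let $\hat\phi(a)$ be the point of $[e^{-M},1]$ nearest to $Z(a,\hat p,\hat\phi)/Z_0(\hat p)$.
\caption{Estimation from incomplete reports without delays\label{alg.explicit}}
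\end{algorithm}

\begin{theorem}
\label{thm.rate}
For every $\Delta,M\geq2$ and $b>0$, there exists $C$ with the following property.
For every graph of maximum degree at most $\Delta$, every seed, every $M$-tame model with $D\in\{0,\infty\}$, and every $t_0\geq0$ and $k\geq1$, the output of Algorithm~\ref{alg.explicit} satisfies
\[
\EE\bigg[1_{\{|A|\geq k\}}\Big(|\hat p-p|+\int_0^b|\hat\phi(a)-\phi(a)|\,da\Big)\bigg]\leq\frac{C}{\sqrt k}.
\]
\end{theorem}

In the SIR model, $\phi(a)=(\mu+\lambda e^{-(\lambda+\mu)a})/(\lambda+\mu)$.
Putting $\Phi_j:=\int_j^{j+1}\phi$, we have $e^{-(\lambda+\mu)}=(\Phi_1-\Phi_2)/(\Phi_0-\Phi_1)$, and then $\Phi_0$ determines $\lambda$.
These relations are smooth.
For $(\lambda,\mu)$ in a compact subset of $(0,\infty)^2$, both rates can thus be estimated consistently under unknown $p$ and $F$, and with error $O(k^{-1/2})$ under unknown $p$ and no delays.

\section{Proof of Theorem~\ref{thm.main}}

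Let $\nu$ denote the empirical distribution of the true patterns of the index cases.
In view of Lemma~\ref{lem.stable}, our task is to show that $(\nu,\theta)$ is very likely to be one of the pairs from which Algorithm~\ref{alg.blind} selects.
Throughout, $C$ and $c$ denote positive constants that depend only on $\Delta$ and $M$ and may change between uses.

Put $U:=\{v:T_v\leq t_0\}$, so that $A\subseteq U$.
We call a random variable $Z$ \textbf{negligible} if
\[
\PP\{|U|\geq k\text{ and }Z>\eta|U|\}\leq Ce^{-c\eta^2k}
\qquad\text{for all }k\geq1\text{ and }\eta\in(0,1].
\]
Bounded variables are negligible, as are sums of boundedly many negligible variables.
By Markov's inequality with $s=\eta/(2C)$, a sufficient condition is that, for some $C\geq1$,
\begin{equation}
\label{eq.mgf}
\EE\exp(sZ-Cs^2|U|)\leq1\qquad\text{for all }s\in[0,1].
\end{equation}
Suppose $Z$ is a sum of martingale differences that are bounded by $C$ and vanish outside a predictable set of at most $C|U|$ steps.
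Applying Hoeffding's lemma at each step gives \eqref{eq.mgf} for $\pm Z$, and so $|Z|$ is negligible.
We refer to this as the \textbf{martingale bound}.

We obtain martingales by \textbf{exploring} the outbreak.
The mark of a vertex $x$ consists of $\xi_x$, $D_x$, and the contact times out of $x$; different vertices have independent marks.
Finite infection times are almost surely distinct, and we reveal the marks of the infected vertices in order of infection.
As in Dijkstra's algorithm, the marks revealed so far determine the next vertex $x$ and the time $T_x$, so the mark of $x$ still has its original law.
Let $U^+$ be the set of vertices within distance $3$ of $U$ that are ever infected.
Then $|U^+|\leq C|U|$.
Moreover, we know whether $x\in U^+$ before revealing its mark, since either $T_x\leq t_0$ or all of $U$ has been explored.

We also fix a partition of $V(G)$ into at most $C$ \textbf{classes} such that the balls $B(v,3)$ with centers in the same class are disjoint.

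First, we show that dead ends are plentiful.

\begin{lemma}
\label{lem.deadends}
Call a vertex $u$ a tip if $u\in A$ and, for some $v\in A$ and some lead $\ell$ with path $v,w,u$, the true pattern of $v$ lies in $\cC_\ell\cap\cD^0_\ell$ and $T_v<T_w$.
There is a constant $c_0\in(0,1)$ such that the event $\cE$ that there are at least $c_0|U|$ tips satisfies
\[
\PP(\{|U|\geq k\}\setminus\cE)\leq Ce^{-ck}.
\]
\end{lemma}

\begin{proof}
Put $\Xi:=\int_0^\infty\xi$.
All contact times out of a given vertex are infinite with probability at least $\EE e^{-\Delta\Xi}\geq e^{-\Delta M}$.
Since $\PP\{\Xi>2M^2\}\leq\frac1{2M}$, the probability that a specified one is at most $L_0$ and the others are infinite is at least
\begin{equation}
\label{eq.one}
\EE\big[(1-e^{-\Xi})e^{-\Delta\Xi}\big]-\frac{M}{L_0}
\geq\frac{e^{-2\Delta M^2}}{2M}-\frac{M}{L_0}
=\frac{e^{-2\Delta M^2}}{4M}.
\end{equation}
Also, $\PP\{D\leq L_0\}\geq\frac1{2M}$.

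Consider a ball $B(u,3)$ that does not contain $o$ and that the infection enters by time $t_0-4L_0$.
Its first infected vertex $y$ has distance $3$ from $u$.
Choose a shortest path $y,v,w,u$ by a fixed rule.
Say the ball succeeds if
\[
X_{yv},\ X_{vw},\ X_{wu},\ D_v,\ D_u\leq L_0
\]
and every other contact time out of a vertex of the ball is infinite.
In that case, $v,w,u$ are infected in this order, no other vertex of $B(u,2)$ is ever infected, and $v,u\in A$.
The bystanders lie in $B(u,2)$, and $t_w=X_{vw}-D_v$, so $u$ is a tip.

Fix a class of centers, and modify the exploration by revealing all marks in one of its balls as soon as the infection enters that ball.
None of those marks was revealed earlier, so the ball succeeds with conditional probability at least some constant $c_1$.
At most $C|U|$ balls are considered.
Let $U'$ be the set of vertices infected by time $\max(t_0-4L_0,0)$.
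All but $C$ members of $U'$ are centers of balls that we consider.
The martingale bound in each class then shows that
\begin{equation}
\label{eq.tips}
c_1|U'|-\#\{\text{tips}\}\quad\text{is negligible.}
\end{equation}

Finally, given the profiles, each infected vertex causes infections at rate at most $\Delta M$.
By comparison with a Yule process, $|U|$ is stochastically dominated, given $|U'|$, by a sum of $|U'|$ independent geometric variables of mean $m:=e^{4\Delta ML_0}$.
If $|U|\geq k$ and $|U|>2m|U'|$, then $|U|\geq2mj$, where $j:=\max(|U'|,\lfloor k/(2m)\rfloor)$.
Chernoff's bound for $j$ geometric variables shows that this has probability at most $Ce^{-ck}$.
Combine this with \eqref{eq.tips} at $\eta=c_0:=c_1/(4m)$.
\end{proof}

On $\cE$, test (T2) holds exactly and $|A|\geq c_0|U|$.
The next lemma handles (T3).

\begin{lemma}
\label{lem.ties}
For $\delta\in(0,1]$, let $N_\delta$ count the index cases whose true pattern has two finite coordinates that differ by less than $\delta$.
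Then $N_\delta-C\delta|U|$ is negligible.
\end{lemma}

\begin{proof}
Let $Z$ count the vertices $y$ for which some $x\in U^+$ within distance $6$ satisfies $T_x<T_y<T_x+\delta$.
Then $N_\delta\leq CZ$.
Condition on the profiles, and watch the infections in continuous time.
Each uninfected vertex becomes infected with intensity at most $\Delta M$, and whether $x\in U^+$ is known at time $T_x$.
Thus $Z$ is the final value of a counting process with a continuous compensator whose final value $\Lambda$ is at most $C\delta|U|$.
The exponential supermartingale of this process gives $\EE\exp(sZ-(e^s-1)\Lambda)\leq1$.
Since $e^s-1\leq s+s^2$ on $[0,1]$, the variable $Z-C\delta|U|$ satisfies \eqref{eq.mgf}.
\end{proof}

Next is the identity behind (T5).
The neighbors of $u$ may infect one another, so their infection times carry information about their profiles.
The product form of $\Psi_{\ell,a}$ makes this dependence harmless.

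\begin{lemma}
\label{lem.wald}
For every lead $\ell$, measurable $g\colon\RR\to[0,1]$, and $a\geq0$, the absolute value of
\[
|A|\int_{\cC_\ell}g(t_w)(\Psi_{\ell,a}-1)\,d\nu
\]
is negligible.
The same holds with $\Psi_{\ell,a}$ replaced by its average over $a\in[0,b]$.
\end{lemma}

\begin{proof}
Each vertex $v$ of the right shape determines a path $v,w,u$ in $G$.
Discard the at most $\Delta$ paths with $w=o$, whose contribution is bounded.
Put $\omega_v:=g(T_w-Y_v)$ if $v\in A$ and its true pattern lies in $\cC_\ell$, and $\omega_v:=0$ otherwise.
This weight is known before the mark of $w$ is revealed.
Indeed, at that point we know whether $w$ precedes all of $S_\ell\cup\{u\}$.
If it does, then $v$ infected $w$, and so $Y_v$ is already known.

When $\omega_v\neq0$, we have $u\neq o$, and so $T_u=\min_{x\in N(u)}(T_x+X_{xu})$.
Therefore,
\[
\Psi_{\ell,a}=\prod_{x\in N(u)}\frac{1_{\{X_{xu}>T_w+a-T_x\}}}{\phi(T_w+a-T_x)}.
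\]
A vertex that is never infected contributes a factor of $1$.
Any other $x\in N(u)$ is explored no earlier than $w$.
When its turn comes, $T_w+a-T_x$ is known and $X_{xu}$ has its original law, so its factor has conditional mean $1$.
Let $\Pi_v$ be the product of the factors revealed so far, which lies in $[0,e^{\Delta M}]$.
Then $\sum_v\omega_v(\Pi_v-1)$ is a martingale that starts at $0$.
Revealing the mark of $x$ changes at most $C$ terms, and none unless $x\in U^+$.
The martingale bound applies, both for fixed $a$ and after averaging over $a$.
\end{proof}

Test (T4) requires a different argument, because being a dead end depends on the future.
The point is that the timing inside a dead end has no effect on the rest of the outbreak.

\begin{lemma}
\label{lem.indep}
Fix a lead $\ell$ and $L\geq1$.
There are random numbers $W(g)\in[0,1]$ and deterministic numbers $\sigma(h)\in[0,1]$ such that, for all $g,h\in\cG$ supported in $[-L,L]$,
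\[
|A|\cdot\big|I_{\ell,L}(g,h)-W(g)\sigma(h)\big|-C|U|/L
\]
is negligible.
\end{lemma}

\begin{proof}
Consider the vertices $v$ of the right shape, each with its path $v,w,u$ and bystanders $S$.
Discard the at most $C$ of them with $o\in B(v,3)$.
Define the events
\begin{align*}
\cQ_v&:=\{X_{wu}<\infty,\text{ and every contact time from $\{w,u\}$ to $S$ is infinite}\},\\
\cR_v&:=\{T_w<\infty,\text{ and }T_w<T_x\text{ for all }x\in S\}.
\end{align*}
On $\cR_v$, we have $T_v<T_w<T_u$.
Call $v$ sealed if both events occur.
By the estimates at the start of the proof of Lemma~\ref{lem.deadends}, $\PP(\cQ_v)>0$.
The law of $X_{wu}$ given $\cQ_v$ is the same for every $v$; let $\sigma(h)$ be the mean of $h$ under this law.

Fix a class, and let $\Sigma$ be its set of sealed vertices.
Condition on $\Sigma$, on all delays, and on all infection times other than those of the endpoints $u$ belonging to $\Sigma$.
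We claim that the variables $X_{wu}$ for $v\in\Sigma$ are then independent, each with its law given $\cQ_v$.

To see this, fix a possible value $\Sigma_0$ of $\Sigma$.
Let $T'$ denote the infection times after deleting all directed edges out of the vertices $w$ and $u$ that belong to $\Sigma_0$.
Then $T'$ does not depend on the marks of these vertices.
Let $\cQ$ and $\cR$ be the intersections of $\cQ_v$ and $\cR_v$ over $v\in\Sigma_0$, and define $\cR'$ like $\cR$, but with $T'$.
On $\cQ$, the only deleted edges that can have finite contact times are of the form $w\to v$, $w\to u$ and $u\to w$.
\begin{itemize}
\item
On $\cQ\cap\cR$, no fastest path uses $w\to v$ or $u\to w$, and one that uses $w\to u$ ends there.
Hence $T=T'$ away from the endpoints $u$.
\item
On $\cQ\cap\cR'$, we have $T'_v<T'_w<T'_u$.
Replace each $T'_u$ by $\min(T'_u,T'_w+X_{wu})$.
The resulting function $T''$ vanishes at $o$ and satisfies $T''_y\leq T''_x+X_{xy}$ on every directed edge, including the deleted ones.
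Hence $T''\leq T\leq T'$, and again $T=T'$ away from the endpoints.
\end{itemize}
The balls in the class are disjoint, so none of the events $\cR_v$ for this class involves the infection time of such an endpoint.
It follows that $\cQ\cap\cR=\cQ\cap\cR'$, and that on this event, the status of each $v\notin\Sigma_0$ is determined by $T'$ and $\cQ_v$.
Thus $\{\Sigma=\Sigma_0\}$ is the intersection of $\cQ$ with an event determined by the undeleted contact times.
On this event, those contact times also determine the infection times on which we conditioned.
The claim now follows from the independence of the marks and of the delays.

Next, write $|A|\,I_{\ell,L}(g,h)$, up to the discarded terms, as $\sum_v\omega_vh(T_u-T_w)$, where
\[
\omega_v:=1_{\{v\in A\}}\,g(T_w-Y_v)\prod_{x\in S}\chi(T_x-Y_v-3L).
\]
If $\omega_v\neq0$, then $T_x>T_w+2L$ for all $x\in S$.
In that case, $\cR_v$ occurs and $h(T_u-T_w)=h(X_{wu})$.
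The weights in a class are determined by the conditioning in our claim.
Applying the martingale bound in each class, we find that
\[
\Big|\sum_{v\text{ sealed}}\omega_v\big(h(X_{wu})-\sigma(h)\big)\Big|
\]
is negligible.
We put $W(g):=|A|^{-1}\sum_{v\text{ sealed}}\omega_v$.

It remains to count the unsealed $v$ with $\omega_vh(X_{wu})\neq0$.
For such a $v$, some contact time from $\{w,u\}$ to $S$ is finite.
It must exceed $L$, since $T_u\leq T_w+L$ and no bystander is infected by time $T_w+2L$.
The number of such $v$ is therefore at most $C$ times the number of $x\in U^+$ with an outgoing contact time in $(L,\infty)$.
Each explored vertex has one with conditional probability at most $\Delta M/L$.
By the martingale bound, the count exceeds $C|U|/L$ by a negligible amount.
\end{proof}

Our last lemma passes from true patterns to noisy ones.
Selecting $v$ as an index case biases $D_v$, but not the delays of the other vertices.

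\begin{lemma}
\label{lem.channel}
For measurable $f\colon\cP\to[-1,1]$, the absolute value of
\[
\sum_{v\in A}\Big(f(\text{noisy pattern of }v)-Q_\theta f(\text{true pattern of }v)\Big)
\]
is negligible.
\end{lemma}

\begin{proof}
Fix a class, and condition on all contact times and on the delays of the vertices in the class.
This determines the index cases in the class and their true patterns.
Their summands depend on disjoint sets of the remaining delays, so they are independent with mean zero.
There are at most $|U|$ of them, and the martingale bound applies.
\end{proof}

We now finish the proof.
On $\cE$, we have $|U|\leq|A|/c_0$.
We may therefore choose $C_0$, depending only on $\Delta$ and $M$, so that after division by $|A|$, the terms $C|U|/L$ in Lemma~\ref{lem.indep} and in Lemma~\ref{lem.ties} (with $\delta=1/L$) are at most $C_0/(4L)$.
This fixes the tests.
Given $\epsilon$, take $n$ from Lemma~\ref{lem.stable}.
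By uniform continuity, there exists $\tau$ such that replacing coordinates larger than $\tau$ by $\infty$ changes each of $f_1,\ldots,f_n$ by at most $1/(2n)$.

Restrict to $\{|A|\geq k\}\cap\cE$.
The left side of (T1) is at most $1/k$, since every index case other than the seed has an infector, and (T2) holds.
Lemmas~\ref{lem.ties} and~\ref{lem.wald} control (T3) and (T5).
For (T4), the determinant vanishes when $I_{\ell,L}(g,h)$ is replaced by $W(g)\sigma(h)$, and so it is at most four times the largest of the errors in Lemma~\ref{lem.indep}.
Take a union bound over the first $n$ tests and over Lemma~\ref{lem.channel} for $f_1,\ldots,f_n$.
Outside an event of probability at most $c_*^{-1}e^{-c_*k}$, where $c_*>0$ depends only on $\Delta$, $M$ and $n$, we find that $(\nu,\theta)$ is $n$-admissible and
\[
\Big|\int Q_\theta f_i\,d\nu-z_i\Big|\leq\frac1n+\frac1{2n}+\frac1{2n}=\frac2n
\qquad\text{for all }i\leq n.
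\]
Here, the three terms account for noise, censoring at $t_1$, and rounding.
Algorithm~\ref{alg.blind} then has a pair to select, and Lemma~\ref{lem.stable} gives $\err(\hat\theta,\theta)\leq\epsilon$.
Lemma~\ref{lem.deadends} accounts for the complement of $\cE$.
\qed

\section{Proof of Theorem~\ref{thm.rate}}

We keep the notation of Section~3 and work on $\{|A|\geq k\}\cap\cE$.
Since the loss is at most $1+b$, we may ignore events of probability $Ce^{-ck}$.
Integrating the tail shows that every negligible $Z$ with $0\leq Z\leq C|U|$ satisfies
\begin{equation}
\label{eq.mean}
\EE\big[1_{\{|U|\geq k\}}Z/|U|\big]\leq C/\sqrt k.
\end{equation}

We first treat $\hat p$.
Let $m_v$ be the number of neighbors of $v$ infected before $v$, and put
\[
E:=1+\sup_{\pi\in[1/(2M),1]}\Big|\sum_{v\in A}(1-1/\pi)^{J_v}-\sum_{v\in A}(1-p/\pi)^{m_v}\Big|.
\]
The operator $Q_\theta$ takes the first summand to the second.
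Both are polynomials in $1/\pi$ of degree at most $\Delta$, so Lemma~\ref{lem.channel}, applied to each coefficient, shows that $E$ is negligible.
We have $m_v\geq1$ unless $v=o$, and $m_v=1$ for each of the at least $c_0|U|$ tips.
Put $\eta:=E/|U|$ and $z:=1-p/\pi$.
Then
\[
\frac1{|U|}\sum_{v\in A}(1-1/\pi)^{J_v}
\quad\text{is}\quad
\begin{cases}
\geq c_0z-\eta&\text{if }z\geq0,\\
\leq-c_0|z|+z^2+\eta&\text{if }-1\leq z\leq0.
\end{cases}
\]
Suppose $\eta\leq c_0^2/4$.
The sum is positive when $z>\eta/c_0$, and it is nonpositive at $z=-2\eta/c_0$, which corresponds to some $\pi\in[p/2,p]$.
Hence $|1-p/\hat p|\leq2\eta/c_0$.
For larger $\eta$, we simply use $|\hat p-p|\leq1$.
In either case,
\begin{equation}
\label{eq.p}
|\hat p-p|\leq CE/|U|.
\end{equation}

We turn to $\hat\phi$.
For $a\leq b$, a coordinate larger than $L_0+b$ affects $Z(a,\pi,\psi)$ in the same way as $\infty$, so we may use noisy patterns in place of observed ones.
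Put $g:=1_{(0,L_0]}$.
Since $\kappa_x(\infty)=1$, the operator $Q_\theta$ takes the summand of $Z(a,p,\phi)$ to
\[
p\,g(t_w)\prod_{x\in S_\ell\cup\{u\}}\kappa_x(t_x-t_w)
=p\,\phi(a)\,g(t_w)\,1_{\cC_\ell}\,\Psi_{\ell,a}.
\]
Put $W:=|A|\sum_\ell\int_{\cC_\ell}g(t_w)\,d\nu$.
By Lemmas~\ref{lem.wald} and~\ref{lem.channel}, $|Z(a,p,\phi)-p\phi(a)W|$ is negligible, with constants that do not depend on $a$.
Consequently, so is
\[
E_a:=|Z(a,p,\phi)-\phi(a)Z_0(p)|.
\]
Every tip contributes to $W$, and so $W\geq c_0|U|$.
Each summand of $Z$ is $C$-Lipschitz in $\pi$.
By \eqref{eq.p}, we may therefore assume $Z_0(\hat p)\geq c|U|$.

Put $h:=|\hat\phi-\phi|$.
Let $\rho$ be the measure that places mass $1/|U|$ at each finite positive lag $y_x-y_w$ occurring in $Z$, counted with multiplicity.
The summands of $Z$ are also $C$-Lipschitz in the values of $\psi$, and projecting onto $[e^{-M},1]$ does not increase the distance to $\phi(a)$.
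Thus, for a constant $C_1$ and all $a\in(0,b]$,
\begin{equation}
\label{eq.volterra}
h(a)
\leq\frac{|Z(a,\hat p,\hat\phi)-\phi(a)Z_0(\hat p)|}{Z_0(\hat p)}
\leq C_1\Big(\frac{E+E_a}{|U|}+\int h(a-s)\,d\rho(s)\Big).
\end{equation}
The total mass of $\rho$ is at most $C$.
Since there are no delays, $\rho((0,\delta))\leq CN_\delta/|U|$.
Hence
\[
\int e^{-\gamma s}\,d\rho(s)\leq CN_\delta/|U|+Ce^{-\gamma\delta}.
\]
By Lemma~\ref{lem.ties}, we may choose a small constant $\delta$ and then a large constant $\gamma$ so that this is at most $1/(2C_1)$, except on an event of probability $Ce^{-ck}$.
Multiply \eqref{eq.volterra} by $e^{-\gamma a}$ and integrate over $[0,b]$.
As $h$ vanishes on $[-\infty,0]$, the last term can be absorbed into the left side, which gives
\[
\int_0^bh(a)\,da
\leq e^{\gamma b}\int_0^be^{-\gamma a}h(a)\,da
\leq2C_1e^{\gamma b}\int_0^b\frac{E+E_a}{|U|}\,da.
\]
The theorem follows by taking expectations here and in \eqref{eq.p}, using Fubini and \eqref{eq.mean}.
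\qed

\section{Discussion}

We have shown that a known network of bounded degree separates transmission from independent reporting within the early part of one outbreak.
Several questions remain.
First, Theorem~\ref{thm.main} does not say how many reports are needed for a given accuracy, and even the constants in Theorem~\ref{thm.rate} are far too large for practice.
Deconvolution can be severely ill-posed, so the best rate presumably depends on the smoothness of $F$.
Does the SIR model admit the rate $k^{-1/2}$ when $F$ is unknown?

Second, some independence between reporting and transmission is necessary.
On a tree, an infected vertex that neither reports nor transmits leaves the same trace as a vertex that escapes infection.
If unreported cases may be noninfectious, then $p$ can therefore be traded against $1-\phi$.
It would be useful to know which quantities remain identifiable when infectivity depends on symptoms.

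Third, $\phi$ describes one edge at a time.
Measuring superspreading requires the joint law of the contact times out of a vertex, which we have not estimated.
Finally, there is a wide gap between Theorem~\ref{thm.main} and Example~\ref{ex.complete}.
How quickly may the degree grow with the number of reports, and how many edges of the network may be unknown?

\end{document}
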